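\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathsf{N}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cN}{\overline{\mathsf{N}}}

\title{A Short Completeness Proof for\\ Blameworthiness in Strategic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized the modality ``the statement is true and the coalition could have prevented it'' over one-shot games in which an action profile may have any number of outcomes. We give a simpler proof of their strong completeness theorem, for the same axioms and an arbitrary set of agents. We describe the canonical plays by the condition that no group is blamed for the formula it vetoes. Compactness then yields a disjunction of blame statements, one of which is true. Starting from that one, a single derived rule suffices in place of the general multi-coalition lemmas of the original proof.
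\end{abstract}

\section{Introduction}

Imagine that Alice, Bob, and Carol each operate a floodgate that protects one field. On a stormy night Bob and Carol close their gates. Alice leaves hers open, and her field is flooded. She is to blame, since the flood happened and she could have stopped it. For the same reason, the three operators together are to blame for the statement ``one of the three fields is flooded''.

Suppose that we wish to derive this collective blame by adding one operator at a time. If we begin with Bob and Carol, we have no blame to build on, because their fields are dry. If we begin with Alice, then at every stage the group assembled so far is to blame for the flooding of one of its fields. This paper uses the second order of reasoning to simplify the completeness proof for the logic of blameworthiness.

\subsubsection{Logic of Blameworthiness}

The notion of blame in our example rests on the principle of alternative possibilities, named and criticized by Frankfurt~\cite{f69}. Naumov and Tao~\cite{nt19} expressed it as a modality in a variant of Pauly's~\cite{p02} setting for coalitional power, and they proved a strong completeness theorem for it.

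Their proof passes through seven lemmas on derivability, three lemmas on the existence of plays, and a truth lemma. The longest derivation, their Lemma~5, extends the Joint Responsibility axiom from two coalitions to $n$. It assumes that a disjunction is true without knowing which disjunct is. As a result, it applies the induction hypothesis to two overlapping subdisjunctions, rearranges parentheses under the blame modality, and merges the two cases. Their Lemma~8 then moves the result under the necessity modality, so that it can be passed from one canonical outcome to another. This pair of lemmas reappears in later work on blame with knowledge~\cite[Lemmas 6 and 9]{nt18}, blame with costs~\cite[Lemmas 1 and 4]{cn19}, and second-order blame~\cite[Lemmas 4.4 and 4.5]{nt19b}. We know of no earlier simplification of the argument.

\subsubsection{Canonical Games}

Canonical games in which agents vote for formulae are a familiar tool in logics of strategic ability~\cite{gd06,nt17}. Another method, based on normal forms, was used by Li and Ju~\cite{lj24} for coalition logics with finitely many agents. We use the game of Naumov and Tao~\cite{nt19}. The ideas of treating a formula as a veto and $\bot$ as an abstention are taken from their paper, and our handling of necessity is the textbook argument for S5~\cite{brv01}.

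We make two changes. First, we describe the plays differently: an action profile may lead to an outcome exactly when, in that outcome, \emph{no formula is blamed on the group of agents who veto it}. Thus, the outcomes of a profile are specified by an explicit list of negated blame statements. If the profile prevents $\psi$, then by compactness $\psi$ implies a finite disjunction of blame statements.

Second, we reason inside the outcome at which blame for $\psi$ has to be established. There $\psi$ is true, so one of these blame statements is true as well. Its coalition takes the role of Alice, and the others are added to it one by one.

The first change removes the verification that a constructed pair is a play. The second removes the two-sided induction in Lemma~5 of~\cite{nt19}, the Lemmas~2 and~3 that support it, and the transfer between outcomes in Lemma~8. Our proof assumes only standard facts about propositional logic, which we state below.

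\subsubsection{Paper Outline}

The next two sections recall the language, the semantics, and the axioms from~\cite{nt19}. We then derive the one rule that we need and briefly check soundness. The completeness proof follows, and we close with a question about related systems.

\section{Syntax and Semantics}

Fix a set $\mathcal{A}$ of agents and a nonempty set $\mathsf{Prop}$ of propositional variables. Either set may be infinite, of any cardinality. Subsets of $\mathcal{A}$ are called coalitions.

\begin{definition}
The language $\Phi$ is generated by the grammar
\[
\phi ::= p \mid \neg\phi \mid \phi\to\phi \mid \N\phi \mid \B_C\phi,
\]
where $p\in\mathsf{Prop}$ and $C\subseteq\mathcal{A}$.
\end{definition}

Here $\N$ expresses truth in all plays, and $\B_C$ expresses the blame of coalition $C$. The other Boolean connectives and the constant $\bot$ are the usual abbreviations, and $\cN\phi$ abbreviates $\neg\N\neg\phi$. Disjunctions associate to the left, and a disjunction of no formulae is $\bot$.

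\begin{definition}
A game $(\Delta,\Omega,P,\pi)$ consists of a nonempty set $\Delta$ of actions, a set $\Omega$ of outcomes, a set $P\subseteq\Delta^{\mathcal{A}}\times\Omega$ of plays, and a set $\pi(p)\subseteq P$ for each $p\in\mathsf{Prop}$.
\end{definition}

A profile of coalition $C$ is a function $s\colon C\to\Delta$. Profiles of $\mathcal{A}$ are called complete. A complete profile may occur in several plays, in one, or in none.

\begin{definition}\label{sat}
Satisfaction at a play $(\delta,\omega)$ of a game is given by the following clauses:
\begin{enumerate}
\item $(\delta,\omega)\Vdash p$ iff $(\delta,\omega)\in\pi(p)$,
\item $(\delta,\omega)\Vdash\neg\phi$ iff $(\delta,\omega)\nVdash\phi$,
\item $(\delta,\omega)\Vdash\phi\to\psi$ iff $(\delta,\omega)\nVdash\phi$ or $(\delta,\omega)\Vdash\psi$,
\item $(\delta,\omega)\Vdash\N\phi$ iff every play satisfies $\phi$,
\item $(\delta,\omega)\Vdash\B_C\phi$ iff $(\delta,\omega)\Vdash\phi$ and some profile of $C$ prevents $\phi$.
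\end{enumerate}
A profile $s$ \emph{prevents} $\phi$ if no play $(\delta',\omega')$ in which $\delta'$ extends $s$ satisfies $\phi$.
\end{definition}

\section{Axioms}

The system of Naumov and Tao has as axioms all propositional tautologies and all instances of these schemes:
\begin{enumerate}
\item Truth: $\N\phi\to\phi$ and $\B_C\phi\to\phi$,
\item Distributivity: $\N(\phi\to\psi)\to(\N\phi\to\N\psi)$,
\item Negative Introspection: $\neg\N\phi\to\N\neg\N\phi$,
\item None to Blame: $\neg\B_\varnothing\phi$,
\item Joint Responsibility: $\cN\B_C\phi\wedge\cN\B_D\psi\to(\phi\vee\psi\to\B_{C\cup D}(\phi\vee\psi))$ for disjoint $C$ and $D$,
\item Blame for Cause: $\N(\phi\to\psi)\to(\B_C\psi\to(\phi\to\B_C\phi))$,
\item Monotonicity: $\B_C\phi\to\B_D\phi$ for $C\subseteq D$,
\item Fairness: $\B_C\phi\to\N(\phi\to\B_C\phi)$.
\end{enumerate}
Its theorems are obtained from the axioms by Modus Ponens and Necessitation (from $\phi$ infer $\N\phi$). The notation $X\vdash\phi$ means that $\phi$ follows from the theorems and the members of $X$ by Modus Ponens alone. A set $X$ is consistent if $X\nvdash\bot$.

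Since $\vdash$ is propositional derivability over a fixed set of theorems, the following standard facts apply. A derivation uses finitely many premises. If $X,\phi\vdash\psi$, then $X\vdash\phi\to\psi$. A maximal consistent set is closed under $\vdash$, and membership in it respects the Boolean connectives. Finally, by Lindenbaum's lemma, each consistent set has a maximal consistent extension. Hence $X\vdash\phi$ iff $\phi$ lies in all maximal consistent extensions of $X$.

\section{An Example of a Derivation}

Our only derived rule adds a coalition that might have been blamed to one that is blamed. A step of this kind also occurs within the proof of Lemma~5 in~\cite{nt19}.

\begin{lemma}\label{add}
If $C\cap D=\varnothing$, then $\B_C\phi,\ \cN\B_D\psi\vdash\B_{C\cup D}(\phi\vee\psi)$.
\end{lemma}
\begin{proof}
From $\B_C\phi$ we get $\phi\vee\psi$ by the Truth axiom for $\B$, and $\cN\B_C\phi$ by the contrapositive of the Truth axiom $\N\neg\B_C\phi\to\neg\B_C\phi$. Now apply Joint Responsibility.
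\end{proof}

\section{Soundness}

We include soundness for the reader's convenience. The completeness proof does not depend on it.

\begin{lemma}
Every theorem is satisfied at every play of every game.
\end{lemma}
\begin{proof}
Both rules preserve validity, and axioms 1--3 are immediate from Definition~\ref{sat}. Every complete profile extends the empty profile, so the latter cannot prevent a formula that is true at some play. This gives None to Blame. If profiles of disjoint coalitions prevent $\phi$ and $\psi$, then their union prevents $\phi\vee\psi$, which gives Joint Responsibility. If $\phi\to\psi$ holds at all plays, then a profile that prevents $\psi$ prevents $\phi$, which gives Blame for Cause. Monotonicity holds because $\Delta\neq\varnothing$ allows us to extend a preventing profile to any larger coalition. Fairness holds because prevention does not depend on the current play.
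\end{proof}

\section{Completeness}

For a set of formulae $u$, let $u^\N=\{\phi\mid\N\phi\in u\}$. Fix a maximal consistent set $\omega_0$ and put $T=\omega_0^\N$.

\begin{definition}\label{canonical}
The canonical game of $\omega_0$ is defined as follows:
\begin{enumerate}
\item $\Delta=\Phi$,
\item $\Omega$ is the set of maximal consistent extensions of $T$,
\item $P=\{(\delta,\omega)\in\Delta^{\mathcal{A}}\times\Omega\mid \B_{\delta^{-1}(\chi)}\chi\notin\omega\text{ for all }\chi\in\Phi\}$,
\item $\pi(p)=\{(\delta,\omega)\in P\mid p\in\omega\}$.
\end{enumerate}
\end{definition}

Think of $\delta^{-1}(\chi)=\{a\in\mathcal{A}\mid\delta(a)=\chi\}$ as the group that vetoes $\chi$. Item~3 says that this group is not blamed for $\chi$. We start with the standard property of S5, which does not involve the plays.

\begin{lemma}\label{s5}
For each $\omega\in\Omega$ and $\phi\in\Phi$,
\[
\N\phi\in\omega\quad\text{iff}\quad T\vdash\phi\quad\text{iff}\quad\phi\text{ belongs to every outcome}.
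\]
\end{lemma}
\begin{proof}
The second equivalence follows from Lindenbaum's lemma. By Necessitation and Distributivity, $T$ contains all theorems and is closed under Modus Ponens. So $T\vdash\phi$ iff $\phi\in T$, and it remains to show that $\omega^\N=T$.

For maximal consistent sets $u$ and $v$, the inclusion $u^\N\subseteq v$ implies $v^\N\subseteq u^\N$. Indeed, if $\N\psi\notin u$, then $\neg\N\psi\in u^\N\subseteq v$ by Negative Introspection, so $\N\psi\notin v$. Applying this to $\omega_0^\N\subseteq\omega$ gives $\omega^\N\subseteq T$. Since $T\subseteq\omega_0$ by Truth, we can apply it again, to $\omega^\N\subseteq\omega_0$, and get $T\subseteq\omega^\N$.
\end{proof}

\begin{lemma}\label{abstain}
Every outcome occurs in a play.
\end{lemma}
\begin{proof}
Let all agents choose $\bot$. The formulae forbidden by item~3 of Definition~\ref{canonical} are then $\B_{\mathcal{A}}\bot$ and $\B_\varnothing\chi$ for $\chi\neq\bot$. By Truth and None to Blame, no outcome contains any of them.
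\end{proof}

\begin{lemma}\label{truth}
For each formula $\phi$ and each play $(\delta,\omega)$ of the canonical game, $(\delta,\omega)\Vdash\phi$ iff $\phi\in\omega$.
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all plays at once. Variables are covered by the definition of $\pi$, and Boolean connectives by the maximal consistency of $\omega$.

Let $\phi=\N\psi$. By the induction hypothesis and Lemma~\ref{abstain}, every play satisfies $\psi$ iff every outcome contains $\psi$. By Lemma~\ref{s5}, this holds iff $\N\psi\in\omega$.

Let $\phi=\B_C\psi$.

\smallskip
\noindent$(\Leftarrow)$ Assume $\B_C\psi\in\omega$. Then $\psi\in\omega$ by Truth, so $(\delta,\omega)\Vdash\psi$ by the induction hypothesis. By Fairness and Lemma~\ref{s5}, every outcome contains $\psi\to\B_C\psi$. Consider a play $(\delta',\omega')$ in which all members of $C$ choose $\psi$. Definition~\ref{canonical} and Monotonicity give $\B_C\psi\notin\omega'$, and hence $\psi\notin\omega'$. Thus, by the induction hypothesis, the profile of $C$ with constant value $\psi$ prevents $\psi$.

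\smallskip
\noindent$(\Rightarrow)$ Assume $(\delta,\omega)\Vdash\B_C\psi$. Then $\psi\in\omega$ by the induction hypothesis, and some profile $s$ of $C$ prevents $\psi$. Extend $s$ to a complete profile $\sigma$ by assigning $\bot$ to all agents outside $C$. The set
\[
T\cup\{\psi\}\cup\{\neg\B_{\sigma^{-1}(\chi)}\chi\mid\chi\in\Phi\}
\]
is inconsistent. Otherwise, a maximal consistent extension $\omega'$ of it would form a play $(\sigma,\omega')$ by Definition~\ref{canonical}, and this play would satisfy $\psi$ by the induction hypothesis, contrary to the choice of $s$. Therefore, there are formulae $\chi_1,\dots,\chi_n$ such that
\begin{equation}\label{cover}
T\vdash\psi\to\B_{D_1}\chi_1\vee\dots\vee\B_{D_n}\chi_n,\qquad\text{where }D_i=\sigma^{-1}(\chi_i).
\end{equation}
Take $n$ as small as possible. Then the $\chi_i$ are distinct and $T\nvdash\neg\B_{D_i}\chi_i$ for each $i$, because a repeated or refutable disjunct could be deleted. It follows that
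\begin{enumerate}
\item[(a)] the sets $D_i$ are pairwise disjoint, being preimages of distinct actions;
\item[(b)] $\cN\B_{D_i}\chi_i\in\omega$ for each $i$, by Lemma~\ref{s5};
\item[(c)] $D_i\subseteq C$ for each $i$, since Truth gives $\vdash\neg\B_{D_i}\bot$ and so $\chi_i\neq\bot$.
\end{enumerate}

As $T\cup\{\psi\}\subseteq\omega$, one of the disjuncts in~\eqref{cover} belongs to $\omega$. Number them so that $\B_{D_1}\chi_1\in\omega$. By (a) and (b), we can use Lemma~\ref{add} to add $D_2,\dots,D_n$ in turn, obtaining
\[
\B_{D_1\cup\dots\cup D_n}(\chi_1\vee\dots\vee\chi_n)\in\omega.
\]
By (c) and Monotonicity, $\B_C(\chi_1\vee\dots\vee\chi_n)\in\omega$. Moreover, \eqref{cover} and Truth give $T\vdash\psi\to\chi_1\vee\dots\vee\chi_n$, so $\N(\psi\to\chi_1\vee\dots\vee\chi_n)\in\omega$ by Lemma~\ref{s5}. Since $\psi\in\omega$, Blame for Cause yields $\B_C\psi\in\omega$.
\end{proof}

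Strong completeness, which is Theorem~1 of~\cite{nt19}, now follows.

\begin{theorem}
Let $X\subseteq\Phi$ and $\phi\in\Phi$. If $X\nvdash\phi$, then some play of some game satisfies every formula in $X$ and does not satisfy $\phi$.
\end{theorem}
\begin{proof}
Extend the consistent set $X\cup\{\neg\phi\}$ to a maximal consistent set $\omega_0$ and form its canonical game. By Truth, $T\subseteq\omega_0$, so $\omega_0$ is an outcome. Lemma~\ref{abstain} provides a play $(\delta,\omega_0)$. By Lemma~\ref{truth}, this play satisfies exactly the formulae in $\omega_0$.
\end{proof}

\section{Conclusion}

We have reproved the strong completeness theorem of Naumov and Tao in its original generality. Once the canonical plays are described in terms of blame, a strategy that prevents a true formula points to a subcoalition that is already blamed at the current outcome. The Joint Responsibility axiom can be iterated directly from there.

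The systems with knowledge~\cite{nt18,nt19b} rely on the same multi-coalition lemmas, so it is natural to ask whether their completeness proofs can be shortened in this way. Their canonical games must also account for distributed knowledge, and we have not treated that case here.

\end{document}
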